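# Two quadratic barriers for Stein transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein transport moves particles from the prior to the posterior in unit time by solving a kernel ridge regression problem along the tempering path. We determine how the number of particles $N$ and the regularisation parameter $\lambda$ must scale with the dimension $d$. Our lower bounds hold for all smooth scale mixtures of Gaussian kernels, with arbitrary adaptive tuning. First, if $d\ll N\ll d^2$ and the likelihood carries a bounded amount of information, the ensemble only undergoes a rigid translation. It then cannot learn the posterior variance of a single observed coordinate, whereas $N\ge Cd^2$ particles suffice for this task. Second, even with infinitely many particles, Stein transport stalls on an isotropic Gaussian problem if $\lambda\gg d^{-2}\log^2d$, whereas a suitable kernel succeeds if $\lambda\ll d^{-2}$. We find the largest attainable variance reduction, including its constant. Stalling can occur although the regression residual along the exact path tends to zero. It is caused by centring the log-likelihood with the particle average, and fitting an intercept relaxes the requirement to $\lambda\ll d^{-1}$.

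**Keywords:** Stein transport · Kernel ridge regression · High-dimensional sampling · Lower bounds

## 1 Introduction

Homotopy methods for Bayesian inference prescribe a curve of distributions from the prior to the posterior and seek a vector field that carries particles along it (Daum and Huang, 2008; Reich, 2011). Stein transport (Nüsken, 2024) obtains this field by kernel ridge regression. Its updates resemble those of Stein variational gradient descent (SVGD; Liu and Wang, 2016), which is known to underestimate variances in high dimension (Ba et al., 2022).

Nüsken (2024) analyses the regression at a fixed time and in a fixed dimension. His Theorem 2 states that its residual vanishes as $N\to\infty$ and then $\lambda\to0$, and his Proposition 4 gives a rate in $\lambda$ under a source condition. His Proposition 5 shows that, in an idealised situation, the finite-particle field is a projection of the exact one. This suggests that the particles move too slowly, and his experiments show the unadjusted method overestimating variances. These results leave open how large the effect is, whether better tuning removes it, and whether a small residual implies an accurate posterior.

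In this paper, we answer these questions for the full nonlinear dynamics. We find two barriers, both quadratic in the dimension, that no choice of radial kernel or bandwidth can overcome.

The first concerns the number of particles. Take a standard Gaussian prior and observe one coordinate with unit noise. With $d\ll N\ll d^2$, the output is a translate of the prior sample, up to a vanishing error (Theorem 1). The order $d^2$ is optimal (Proposition 1). The difficulty in the proof is that the regression design at positive times depends on all earlier regressions, so results for independent samples do not apply.

The second concerns regularisation and persists in the mean-field dynamics. Once the particles lag behind the path, their average of the log-likelihood is biased, and this bias slows them down further. The lag obeys a Riccati inequality and blows up. On a problem where the variance should be halved, the best kernel reduces it by only $(1+o(1))\pi/(d\sqrt{\mathrm e\lambda})$ (Theorem 2). As a consequence, the residual along the exact path admits no dimension-free conversion into a posterior error bound (Corollary 1).

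**Outline.** Section 2 fixes the dynamics and the class of kernels. Section 3 treats finite ensembles and Section 4 treats regularisation. Section 5 discusses related work, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Stein transport with radial kernels

Throughout, the prior is $\pi_0=\mathcal N(0,I_d)$ and $h$ is the negative log-likelihood. The tempering path and its Stein operators are
$$\pi_t\propto \mathrm e^{-th}\pi_0,\qquad S_tv=\nabla\log\pi_t\cdot v+\nabla\cdot v,\qquad t\in[0,1].$$
We write $\rho(h)=\int h\,\mathrm d\rho$. A vector field transports $\pi_t$ along the path if $S_tv=h-\pi_t(h)$.

Let $\mathcal H_k^d$ be the space of vector fields with components in the reproducing kernel Hilbert space of a kernel $k$, and let $\|\cdot\|_k$ be its norm. Given the current distribution $\rho_t$ of the particles, Stein transport uses
$$v_t=\operatorname*{argmin}_{v\in\mathcal H_k^d}\ \int\big(S_tv-h+\rho_t(h)\big)^2\,\mathrm d\rho_t+\lambda\|v\|_k^2. \tag{1}$$
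For $\lambda=0$ and finitely many particles, we take the minimiser of least norm. The particle system is
$$\dot X^i_t=v_t(X^i_t),\qquad \rho_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\qquad X_0^i\overset{\text{iid}}\sim\pi_0. \tag{2}$$
Its Euler discretisation is Algorithm 1 of Nüsken (2024). The corresponding mean-field dynamics, for a flow map $T_t$, is
$$\dot T_t=v_t\circ T_t,\qquad \rho_t=(T_t)_\#\pi_0,\qquad T_0=\mathrm{id}. \tag{3}$$
As in that algorithm, the particles are not reweighted.

**Radial kernels.** We call $k$ *radial* if
$$k=\int_{[0,\infty)}k_\gamma\,\nu(\mathrm d\gamma),\qquad k_\gamma(x,x')=\mathrm e^{-\gamma|x-x'|^2/2}, \tag{4}$$
for a probability measure $\nu\neq\delta_0$ with finite second moment. By Schoenberg (1938), these are the normalised, nonconstant, sufficiently smooth functions of $|x-x'|$ that are positive definite in every dimension. The class contains the Gaussian kernel with any bandwidth $\sigma^2=1/\gamma$, inverse multiquadrics, and Matérn kernels of smoothness greater than two.

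The measure $\nu$ may depend on $d$. It may also follow a *schedule* $(\nu_t)$ with second moments bounded in $t$. An adaptive rule such as the median heuristic produces a schedule along its trajectory, so lower bounds for all schedules cover such rules.

We use the following standard facts (Steinwart and Christmann, 2008, Chapter 4). Every $v\in\mathcal H_k^d$ satisfies $|v(x)|\le\|v\|_k$ and can be written as
$$v=\int v_\gamma\,\nu(\mathrm d\gamma),\qquad \|v\|_k^2=\int\|v_\gamma\|_{k_\gamma}^2\,\nu(\mathrm d\gamma). \tag{5}$$
The functions $\mathrm e^{-\gamma|x|^2/2}$ and $\sqrt\gamma\,x_l\,\mathrm e^{-\gamma|x|^2/2}$, $l\le d$, are orthonormal in $\mathcal H_{k_\gamma}$.

## 3 Impact of a finite ensemble: rigidity below $d^2$ particles

We consider likelihoods whose strength does not grow with the dimension.

**Assumption 1.** We have $h(x)=\frac12x\cdot\Gamma x+h_1(x)$, where $\Gamma\succeq0$, $\|\Gamma\|_F\le L$, $h_1\in C^1(\mathbb R^d)$ and $|\nabla h_1|\le L$.

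This covers linear and logistic regression with a bounded number of observations, bounded responses and covariates of bounded Euclidean norm.

**Theorem 1 (Rigidity).** *For every $L\ge1$ there are $c_L,C_L>0$ with the following property. Let $h$ satisfy Assumption 1, and let $C_Ld\le N\le c_Ld^2$. With probability tending to one as $d\to\infty$, simultaneously for all schedules of radial kernels and all $\lambda_t\ge0$, every solution of (2) satisfies*
$$\Big(\frac1N\sum_{i=1}^N|X_t^i-X_0^i-a_t|^4\Big)^{1/4}\le C_L\Big(\frac N{d^2}\Big)^{1/4},\qquad t\in[0,1], \tag{6}$$
*where $a_t=\frac1N\sum_i(X^i_t-X^i_0)$. The same holds for the Euler discretisation with arbitrary step sizes.*

*Proof.* See Appendix A. We show that, on a whole $\ell^4$-neighbourhood of the initial sample, the Stein Gram matrix is bounded below by a multiple of the identity. The same multiple controls how much a field of unit norm can vary across the ensemble, so the kernel cancels from the estimate. The resulting bound keeps the particles in the neighbourhood. ∎

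The norm in (6) is the Euclidean norm on $\mathbb R^d$, without normalisation by the dimension. If $N=o(d^2)$, the empirical variance in every direction therefore changes by $o(1)$. For $h(x)=x_1^2/2$, the output has variance $1+o(1)$ in the first coordinate, while the posterior variance is $1/2$.

**Remark 1 (Small ensembles).** The restriction $N\ge C_Ld$ is only used to bound the translation $a_t$. If $\nu_t([1/d,\infty))\ge1/2$ for all $t$, as for Gaussian kernels with $\sigma^2\le d$, it can be replaced by $N\to\infty$. This is shown at the end of the proof.

The exponent two cannot be increased.

**Proposition 1 (Quadratically many particles suffice).** *There is an absolute constant $C$ with the following property. Let $h(x)=x_1^2/2$ and $N\ge Cd^2$. With probability tending to one as $d\to\infty$, for all sufficiently small $\gamma>0$, the solution of (2) with $k=k_\gamma$ and $\lambda=\gamma/N$ satisfies*
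$$\Big|\frac1N\sum_iX_1^i\Big|+\big\|\operatorname{Cov}(\rho_1)-\operatorname{Cov}(\pi_1)\big\|_{\rm op}\le C\sqrt{d/N}.$$

*Proof.* See Appendix A.3. ∎

## 4 Impact of the regularisation: stalling in the mean-field dynamics

In this section $h(x)=|x|^2/2$, so that $\pi_t=\mathcal N(0,I_d/(1+t))$. This is the centred version of the Gaussian test case in Nüsken (2024, Section 7.2.2). We monitor the averaged variance
$$\mathcal V_t=\tfrac1d\operatorname{Tr}\operatorname{Cov}(\rho_t),$$
which should decrease from $1$ to $1/2$.

**Theorem 2 (Stalling).** *Consider (3) with $\lambda=\lambda_d>0$, as $d\to\infty$.*

1. *If $\lambda d^2/\log^2d\to\infty$, then, uniformly over all schedules of radial kernels and all $t\in[0,1]$,*
$$\mathcal V_t\ge1-(1+o(1))\frac{\pi}{d\sqrt{\mathrm e\lambda}}-O\Big(\frac{\log d}{\sqrt d}\Big). \tag{7}$$
2. *If in addition $\lambda d\log^2d\to0$, the Gaussian kernel with $\sigma^2=d$ attains this bound:*
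$$\mathcal V_1=1-(1+o(1))\frac{\pi}{d\sqrt{\mathrm e\lambda}}.$$
3. *If $\lambda d^2\to0$ and $\lambda\ge d^{-3}$, the Gaussian kernel with $\sigma^2=\lambda^{-1/2}$ gives $\mathcal V_1\to1/2$ and $\|\rho_1-\pi_1\|_{\rm TV}\to0$.*

*Proof.* See Appendix B. ∎

**Informal derivation.** The following heuristic explains the mechanism. Let $\delta=\rho_t(h)-\pi_t(h)$ be the lag, let $t$ be small, and let $v^*$ nearly solve the Stein equation where the particles are. The target in (1) is $S_tv^*-\delta$. At $v=pv^*$, the objective is therefore
$$(1-p)^2\operatorname{Var}(h)+p^2\big(\delta^2+\lambda\|v^*\|_k^2\big).$$
While the bracket is small compared with $\operatorname{Var}(h)=d/2$, the optimal $p$ satisfies $(1-p)\operatorname{Var}(h)\approx\delta^2+\lambda\|v^*\|_k^2$. The left-hand side is also the rate at which the lag grows, so
$$\dot\delta\approx\delta^2+\lambda\|v^*\|_k^2.$$
This equation blows up at time $\pi/(2\sqrt\lambda\|v^*\|_k)$. After that, the term $\delta^2$ forces $p\approx0$. Among radial kernels, the smallest possible value of $\|v^*\|_k$ is asymptotically $\sqrt{\mathrm e}\,d/2$, which gives (7).

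The static analysis does not detect this feedback. Let $v_t^\circ$ solve (1) with $\rho_t$ replaced by $\pi_t$, and let
$$r_t=h-\pi_t(h)-S_tv_t^\circ.$$
This is the residual $\lambda\phi^{(\lambda)}$ estimated in Proposition 4 of Nüsken (2024).

**Corollary 1 (Small residual, wrong posterior).** *For the Gaussian kernel with $\sigma^2=d^{6/5}$ and $\lambda=d^{-19/10}$,*
$$\sup_{t\in[0,1]}\|r_t\|_{L^2(\pi_t)}=O(d^{-1/5}),\qquad\text{but}\qquad\|\rho_1-\pi_1\|_{\rm TV}\to1.$$

*Proof.* See Appendix B.5. ∎

**Remark 2 (The failure is due to feedback).** Let $\rho^\circ_t$ be the law obtained by following the fields $v_t^\circ$. The difference $\rho_t^\circ-\pi_t$ solves the continuity equation with source $r_t\pi_t$. Duhamel's formula gives $\|\rho^\circ_1-\pi_1\|_{L^1}\le\int_0^1\|r_t\|_{L^1(\pi_t)}\,\mathrm dt$. In Corollary 1, the static fields would therefore reach the posterior.

The mechanism suggests replacing $\rho_t(h)$ by a free, unpenalised constant:
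$$v_t=\operatorname*{argmin}_{v\in\mathcal H_k^d}\ \operatorname{Var}_{\rho_t}(S_tv-h)+\lambda\|v\|_k^2. \tag{8}$$

**Proposition 2 (Fitting an intercept).** *Let $\lambda d\to0$ and $\lambda\ge d^{-3}$. The dynamics (3), driven by (8) with the Gaussian kernel of bandwidth $\sigma^2=\sqrt{d/\lambda}$, satisfies $\mathcal V_1=\frac12+O(\sqrt{\lambda d})$.*

*Proof.* See Appendix B.4. ∎

Thus, for $d^{-2}\log^2d\ll\lambda\ll d^{-1}$, the original scheme essentially retains the prior variance for every radial kernel, while the modified scheme can recover the posterior variance.

## 5 Other perspectives and related work

### 5.1 Stein transport and SVGD

The projection argument of Nüsken (2024) is the closest precursor of Theorem 1. Chazal et al. (2026) prove fixed-time excess risk bounds for a generative variant of Stein transport, whose regression design does not depend on the transported particles. We are not aware of earlier lower bounds for the output of (2) or (3).

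For SVGD with an affine kernel, full-rank fixed points with $d+1$ particles match the mean and covariance of a Gaussian target (Liu and Wang, 2018). The requirement in Theorem 1 is quadratically larger. One explanation is that a particle contributes only one scalar equation to (1), while a linear vector field has $d^2$ coefficients.

### 5.2 Kernel regression in high dimension

For independent samples, rotation-invariant kernels need about $d^\ell$ observations to learn polynomials of degree $\ell$ (Ghorbani et al., 2021; Donhauser et al., 2021). Pandit et al. (2024) study the quadratic regime. We borrow from this literature, starting with El Karoui (2010), the idea of expanding a kernel matrix entrywise. Our estimates must in addition hold for Stein features, for all bandwidths at once, and for configurations generated by the algorithm.

The random matrix input is a lemma of Bandeira et al. (2024). Proposition 1 uses the polynomial behaviour of flat kernels (Driscoll and Fornberg, 2002). Dogariu and Bruna (2026) give perturbative lower bounds on Stein distances for rotation-equivariant kernels. Those bounds concern the geometry rather than the regression dynamics.

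### 5.3 Tempering

Known limitations of tempering often arise from the path itself, for instance from mass that must move between modes (Máté and Fleuret, 2023; Chehab et al., 2025). The paths in our examples are Gaussian and are generated by linear maps.

The intercept in (8) is not a new device. It appears in control functionals (Oates et al., 2017) and as a learned log-normalising constant in neural samplers (Máté and Fleuret, 2023; Albergo and Vanden-Eijnden, 2024). Theorem 2 and Proposition 2 quantify what is lost without it.

## 6 Conclusion, limitations and outlook

With radial kernels, Stein transport needs of order $d^2$ particles to learn a single variance. To contract an isotropic Gaussian, it needs a regularisation parameter of order at most $d^{-2}$, up to logarithms. The first threshold is sharp up to constants. The second is sharp up to a factor $\log^2d$, which we have not removed.

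Theorem 2 concerns the mean-field dynamics, and we do not treat the joint limit in $N$ and $d$ for that example. Neither theorem covers the SVGD-adjusted or weighted variants, or kernels adapted to the directions informed by the data. The results indicate that some such modification is needed in high dimension. It would be interesting to know whether (8) also improves the adjusted method.

## Appendix A. Proofs for Section 3

The letter $C$ denotes absolute constants, and "whp" means with probability tending to one. For a family $u=(u_i)_{i\le N}$ of scalars or vectors, put $\|u\|_p=(\sum_i|u_i|^p)^{1/p}$. We repeatedly use
$$\|u\|_2\le N^{1/4}\|u\|_4,\qquad\|(u_i\cdot u_i')\|_2\le\|u\|_4\|u'\|_4,\qquad\|u\|_4^2\le\sum_{l}\|(u_{i,l})_i\|_4^2. \tag{A.1}$$

### A.1 Uniform estimates for the Stein Gram matrix

For a configuration $z=(z_1,\dots,z_N)$, define
$$G_{ij}=z_i\cdot z_j,\qquad W_{ij}=d-G_{ii}-G_{jj},\qquad H_{ij}=G_{ij}^2+W_{ij}.$$
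Thus $H$ is the Gram matrix of the matrices $z_iz_i^\top-I$ in the Frobenius inner product.

**Lemma 1.** *There is an absolute constant $K$ with the following property. Fix $\eta\in(0,1]$, and let $N\to\infty$ with $N\le\eta^4d^2$. Then whp every $z$ with $\|z-X_0\|_4\le\eta\sqrt d$ satisfies*

- (R1) $\|(\xi\cdot z_i)\|_4\le K\sqrt d\,|\xi|$ *for all* $\xi\in\mathbb R^d$;
- (R2) $\|(G_{ii}-d)\|_4\le K\eta d$;
- (R3) $(\sum_{i\ne j}G_{ij}^8)^{1/8}\le K\eta d$;
- (R4) $\|H-d^2I\|_{\rm op}\le K\eta d^2$.

*Proof.* Chevet's inequality and Gaussian concentration (Vershynin, 2018) give, whp,
$$\sup_{|\xi|=1}\|(\xi\cdot X^i_0)\|_4\le C(\sqrt d+N^{1/4}).$$
The triangle inequality yields (R1).

Put $\omega_i=\sqrt d\,X^i_0/|X^i_0|$. By Chebyshev's inequality, $\|X_0-\omega\|_4^4\le CN$ whp. Hence $\omega$ satisfies (R1), and $\Delta=z-\omega$ satisfies $\|\Delta\|_4\le C\eta\sqrt d$. Since $G_{ii}-d=(2\omega_i+\Delta_i)\cdot\Delta_i$, we obtain (R2).

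The variables $\omega_i\cdot\omega_j/\sqrt d$, $i<j$, are pairwise independent and have bounded moments of each order. Thus $\sum_{i\neq j}(\omega_i\cdot\omega_j)^8\le CN^2d^4$ whp. Moreover,
$$G_{ij}-\omega_i\cdot\omega_j=\Delta_i\cdot z_j+\omega_i\cdot\Delta_j.$$
By (R1), this array has $\ell^4$-norm, and hence $\ell^8$-norm, at most $C\eta d$. This proves (R3).

Let $\Theta_{ij}=(\omega_i\cdot\omega_j)^2/d^2$, so that $\mathbb E\Theta=(1-1/d)I+\mathbf 1\mathbf 1^\top/d$. Lemma 2.1 of Bandeira et al. (2024) states that, with probability at least $1-N^{-1}-2\mathrm e^{-cN}$,
$$\|\Theta-\mathbb E\Theta\|_{\rm op}\le C\big(1/d+\sqrt{N/d^2}+N/d^2\big).$$
For the configuration $\omega$ we have $H=d^2\Theta-d\mathbf 1\mathbf 1^\top$, so (R4) holds for $\omega$.

Finally, $H=\mathcal Q_z\mathcal Q_z^*$, where $\mathcal Q_zM=(z_i\cdot Mz_i-\operatorname{Tr}M)_i$. By (A.1) and (R1),
$$\|(\mathcal Q_z-\mathcal Q_\omega)M\|_2\le\|\Delta\|_4\big(\|(Mz_i)\|_4+\|(M^\top\omega_i)\|_4\big)\le C\eta d\,\|M\|_F.$$
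Since $\|\mathcal Q_\omega\|\le Cd$, property (R4) passes to $z$. ∎

**Lemma 2.** *There is an absolute constant $\eta>0$ with the following property. Suppose that $d\ge8$, that $N\le\eta^4d^2$, that $z$ satisfies (R1)–(R4), and that $s_1,\dots,s_N\in\mathbb R^d$ satisfy $\|s+z\|_4\le\eta\sqrt d$. For a radial kernel, define*
$$Av=\big(s_i\cdot v(z_i)+\nabla\cdot v(z_i)\big)_i,\qquad\mu=\int\big(d\min(\gamma d,1)+\gamma d\big)\,\nu(\mathrm d\gamma).$$
*Then $AA^*\succeq(\mu/C)I$. Moreover, for each $v\in\mathcal H_k^d$ there is $\bar v\in\mathbb R^d$ with $|\bar v|\le\|v\|_k$ and*
$$\sqrt d\,\|(v(z_i)-\bar v)\|_4+\|Av-(s_i\cdot\bar v)\|_2\le C\sqrt\mu\,\|v\|_k. \tag{A.2}$$

*Proof.* The matrix $AA^*$ is linear in $k$. The bound (A.2) passes to mixtures by (5) and the Minkowski and Cauchy–Schwarz inequalities. It therefore suffices to treat $k=k_\gamma$, and the case $\gamma=0$ is trivial.

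Put $\theta=\gamma d$ and $m=\min(\theta,1)$, so that $\mu=dm+\theta$. Let $D(x)=\mathrm e^{-\gamma|x|^2/2}$ and $D_i=D(z_i)$. If $K\eta\le1/4$, then $|G_{ii}-d|\le d/4$, and $|G_{ij}|\le d/4$ for $i\ne j$. Consequently,
$$D_i\le\mathrm e^{-3\theta/8},\qquad D_iD_j\mathrm e^{\gamma|G_{ij}|}\le\mathrm e^{-\theta/2}\quad(i\neq j).$$
We use $\theta^j\mathrm e^{-\theta/4}\le Cm$ for $1\le j\le5$ without further comment.

Decompose $v=v(0)D+v_+$. This decomposition is orthogonal, and the subspace of functions vanishing at zero has kernel
$$k^+(x,x')=D(x)D(x')\big(\mathrm e^{\gamma x\cdot x'}-1\big).$$

*Step 1: values of $v_+$.* Write $k^+(z_i,z_j)=\gamma D_iD_jG_{ij}+R_{ij}$. Then $0\le R_{ii}\le2m$, and $|R_{ij}|\le\mathrm e^{-\theta/2}\gamma^2G_{ij}^2$ for $i\ne j$. For $\|b\|_{4/3}\le1$, the dual form of (R1), Hölder's inequality and (R3) give
$$\sum_{i,j}b_ib_jk^+(z_i,z_j)\le\gamma\Big|\sum_ib_iD_iz_i\Big|^2+2m+\Big(\sum_{i\ne j}R_{ij}^4\Big)^{1/4}\le Cm.$$
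By duality and (A.1),
$$\|(v_+(z_i))\|_4\le C\sqrt m\,\|v_+\|_k. \tag{A.3}$$

*Step 2: the Gram matrix on this subspace.* First let $s=-z$, and let $\Xi$ be $AA^*$ with $k$ replaced by $k^+$. Differentiation gives
$$\Xi_{ij}=D_iD_j\Big[(1+\gamma)^2G_{ij}\big(\mathrm e^{\gamma G_{ij}}-1\big)+\gamma\mathrm e^{\gamma G_{ij}}\big(d+\gamma G_{ij}-(1+\gamma)(G_{ii}+G_{jj})\big)\Big].$$
On the diagonal, this equals $G_{ii}(1-(1+\gamma)^2\mathrm e^{-\gamma G_{ii}})+\theta$, which lies in $[\mu/4,2\mu]$.

Off the diagonal, Taylor expansion of the exponentials shows that the square bracket equals
$$\gamma H_{ij}+\tfrac12\gamma^2G_{ij}(H_{ij}+W_{ij})+E_{ij},$$
where
$$|E_{ij}|\le C(\theta^2+\theta^5)\,\mathrm e^{\gamma|G_{ij}|}\Big(\frac1d+\frac{G_{ij}^4}{d^3}\Big).$$
Here we used $\gamma\le\theta$ and $G_{ij}^2/d^2+|G_{ij}|^3/d^3\le C(1/d+G_{ij}^4/d^3)$.

We bound the off-diagonal parts of these terms in operator norm. Deleting the diagonal at most doubles this norm.

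- By (R4), the off-diagonal part $H^{\rm off}$ has norm at most $C\eta d^2$.
- Since $G\succeq0$, Schur's inequality for the entrywise product gives $\|G\circ H^{\rm off}\|_{\rm op}\le\max_iG_{ii}\,\|H^{\rm off}\|_{\rm op}\le C\eta d^3$.
- By (R1), $\|G\|_{\rm op}\le K^2\sqrt N\,d$. Hence $\|G\circ W\|_{\rm op}\le Cd\,\|G\|_{\rm op}\le C\eta d^3$.
- By (R3), the array $(1/d+G_{ij}^4/d^3)_{i\neq j}$ has Frobenius norm at most $N/d+K^4\eta^4d\le C\eta d$.

Including the factors $D_iD_j$, the off-diagonal part of $\Xi$ has norm at most $C\eta dm$.

For general $s$, the operator $v_+\mapsto Av_+$ changes by at most $C\eta\sqrt{dm}$ in norm, by (A.1) and (A.3). For small $\eta$, its $N$ singular values therefore lie in $[\sqrt\mu/C,C\sqrt\mu]$. This proves $AA^*\succeq(\mu/C)I$. Together with (A.3), it also bounds the contribution of $v_+$ to (A.2).

*Step 3: the remaining component.* Put $\bar v=\mathrm e^{-\theta/2}v(0)$. By (R2) and the mean value theorem,
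$$\|(D_i-\mathrm e^{-\theta/2})\|_4\le Cm.$$
Also,
$$\big(A(v(0)D)\big)_i-s_i\cdot\bar v=(D_i-\mathrm e^{-\theta/2})\,s_i\cdot v(0)-\gamma D_i\,z_i\cdot v(0).$$
By (A.1) and (R1), this vector has $\ell^2$-norm at most $Cm\sqrt d\,|v(0)|$. Since $m\sqrt d\le\sqrt\mu$, the bound (A.2) follows. ∎

### A.2 Proof of Theorem 1

Fix $\eta$ as in Lemma 2, put $\varepsilon=(N/d^2)^{1/4}$, and let $p_L=\frac12\mathbb P(\mathcal N(0,1)\ge L+2)$. In addition to Lemma 1, we use two events that hold whp.

First, by Chebyshev's inequality and Assumption 1,
$$\|(h(X_0^i)-\pi_0(h))\|_2\le C_L\sqrt N,\qquad\|(\Gamma X_0^i)\|_4\le C_LN^{1/4}.$$
Second, every half-space $\{x:\xi\cdot x\ge L+2\}$ with $|\xi|=1$ contains at least $p_LN$ initial particles. This follows from the Vapnik–Chervonenkis inequality when $N\ge C_Ld$.

Write $X^i_t=X_0^i+a+\Delta_i$, where $a=a_t$. Suppose that at some time
$$|a|\le M,\qquad\|\Delta\|_4^4\le p_LN/2. \tag{A.4}$$
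The number $M$ will depend only on $L$, and the constants in the following estimates do not depend on $M$.

The scores are $s_i=-(I+t\Gamma)X_t^i-t\nabla h_1(X^i_t)$. Both $\|X_t-X_0\|_4$ and $\|s+X_t\|_4$ are at most $C_L(1+M)\varepsilon\sqrt d$. Lemmas 1 and 2 thus apply to $z=X_t$ if $c_L$ is small enough.

Let $\mathbf h=(h(X^i_t)-\rho_t(h))_i$. We have
$$h(X_t^i)-h(X^i_0)-\tfrac12a\cdot\Gamma a=(a+\Delta_i)\cdot\Gamma X_0^i+a\cdot\Gamma\Delta_i+\tfrac12\Delta_i\cdot\Gamma\Delta_i+O(L|a+\Delta_i|).$$
Therefore $\|\mathbf h\|_2\le C_L\sqrt N(1+|a|)$.

The solution of (1) is $v=A^*(AA^*+N\lambda)^{-1}\mathbf h$. For every $\lambda\ge0$,
$$\|Av\|_2\le\|\mathbf h\|_2,\qquad\|v\|_k\le C\|\mathbf h\|_2/\sqrt\mu.$$
The quantity $\mu$ now cancels in (A.2), leaving
$$\|(v(X^i_t)-\bar v)\|_4\le C_L(1+|a|)\,\varepsilon N^{1/4},\qquad\|(s_i\cdot\bar v)\|_2\le C_L(1+|a|)\sqrt N. \tag{A.5}$$

To bound $\bar v$, take a unit vector $\xi$ and put $\xi'=(I+t\Gamma)\xi$, so that $|\xi'|\ge1$. Changing the sign of $\xi$ if necessary, assume $\xi'\cdot a\ge0$. At least $p_LN/2$ indices satisfy both $\xi'\cdot X^i_0\ge(L+2)|\xi'|$ and $|\Delta_i|\le1$. For these indices, $-s_i\cdot\xi\ge1$. Hence
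$$\|(s_i\cdot\xi)\|_2^2\ge p_LN/2,$$
and (A.5) gives $|\bar v|\le C_L(1+|a|)$.

Since $\dot a$ is the average of the velocities $v(X_t^i)$, we conclude that
$$|\dot a|\le C_L(1+|a|),\qquad\|\dot\Delta\|_4\le C_L(1+|a|)\,\varepsilon N^{1/4}.$$
Choose $M=\mathrm e^{C_L}$. Grönwall's inequality gives $|a|\le M-1$ and $\|\Delta\|_4\le C_LM\varepsilon N^{1/4}$. For small $c_L$, these bounds strictly improve (A.4). By continuity they hold on $[0,1]$, which proves (6). For the Euler scheme, the same estimates apply by induction over the steps.

In the setting of Remark 1 we have $\mu\ge d/2$. For $N\le C_Ld$, the bound $|\bar v|\le\|v\|_k\le C\|\mathbf h\|_2/\sqrt d$ then replaces the half-space argument. ∎

### A.3 Proof of Proposition 1

Whp, the initial empirical mean and second-moment matrix are within $C\sqrt{d/N}$ of $0$ and $I$. We also have, whp,
$$\frac1N\sum_iQ(X_0^i)^2\ge\tfrac12\pi_0(Q^2)\quad\text{for all polynomials }Q\text{ of degree at most two}. \tag{A.6}$$
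Indeed, suppose that the elements of a $p$-dimensional function space satisfy $\pi_0(Q^4)\le\mathsf h^2\pi_0(Q^2)^2$. By Oliveira (2013, Theorem 3.1), (A.6) holds on that space with probability at least $1-\mathrm e^{-p}$ once $N\ge C\mathsf h^2p$. For quadratic polynomials, Gaussian hypercontractivity gives $\mathsf h=9$.

Fix such a sample. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to0$ with $d$, $N$ and the sample fixed. Let $T_t$ be the flow of $v_t$, and define
$$\Sigma_t=\operatorname{Cov}(\pi_t),\qquad M_t=\Sigma_t^{-1/2}\nabla T_t(0),\qquad b_t=\Sigma_t^{-1/2}T_t(0),$$
$$Q_t(x)=\tfrac12|x|^2-\tfrac12|M_tx+b_t|^2+\log\det M_t,\qquad q_t=\|Q_t\|_{L^2(\pi_0)}.$$
We argue as long as $q_t\le1/10$ and $\max_i|X^i_t|\le2\max_i|X^i_0|+1$. Computing the variance of $Q_t$ gives
$$q_t^2\ge\tfrac12\|M_t^\top M_t-I\|_F^2+|M_t^\top b_t|^2. \tag{A.7}$$

Comparison with $v=0$ in (1) shows that $\|v_t\|_k=O(\gamma^{-1/2})$. The derivative reproducing property then gives $\nabla v_t=O(1)$ and $\nabla^2v_t=O(\gamma^{1/2})$, uniformly on $\mathbb R^d$. Thus $\nabla T_t$ and its inverse are $O(1)$, and $\nabla^2T_t=o(1)$. It follows that
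$$X^i_t=\Sigma_t^{1/2}(M_tX_0^i+b_t)+o(1), \tag{A.8}$$
$$\log\frac{\pi_t(X_t^i)\det\nabla T_t(X_0^i)}{\pi_0(X^i_0)}=Q_t(X_0^i)+o(1). \tag{A.9}$$
By (A.7) and (A.8), the assumed bound on the positions holds strictly. Moreover, $\delta_t=\rho_t(h)-\pi_t(h)$ satisfies $|\delta_t|\le C(q_t+\sqrt{d/N})$.

The field
$$u(x)=-\frac{x_1e_1}{2(1+t)}\,\mathrm e^{-\gamma|x|^2/2}$$
satisfies $S_tu=h-\pi_t(h)+o(1)$ at the particles, and $\lambda\|u\|_k^2\le1/(4N)$. Comparison with $u$ in (1) yields, for small $\gamma$,
$$\|S_tv_t-h+\pi_t(h)\|_{L^2(\rho_t)}\le2|\delta_t|+N^{-1/2}.$$
The function inside this norm, evaluated at $X^i_t$, is the time derivative of the left-hand side of (A.9). Hence (A.6) gives
$$q_t\le C\int_0^tq_s\,\mathrm ds+C\sqrt{d/N}.$$
Grönwall's inequality gives $q_t\le C\sqrt{d/N}$, which is less than $1/10$ for large $d$. The estimates therefore hold up to $t=1$, and the claim follows from (A.7) and (A.8). ∎

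## Appendix B. Proofs for Section 4

Constants are absolute, and $d$ is large. In all cases considered, $\lambda\ge d^{-3}$. We put
$$n=d/2,\qquad\beta=1+t,\qquad\kappa=\lambda n^2,\qquad w=\|v_t\|_k/n.$$
The penalty in (1) is then $\kappa w^2$.

### B.1 Radial reduction

We seek solutions of (3) with $T_t-\mathrm{id}$ bounded. Let $\psi_t(x)\in\mathcal H_k^d$ represent the functional $v\mapsto S_tv(x)$. The moment assumption on $\nu_t$ implies that $\psi_t$ and its derivative grow at most linearly in $x$. The solution of (1) is
$$v_t=\Big(\lambda+\int\psi_t\otimes\psi_t\,\mathrm d\rho_t\Big)^{-1}\int(h-\rho_t(h))\,\psi_t\,\mathrm d\rho_t.$$
Consequently, $T\mapsto v_t\circ T$ is Lipschitz in the supremum norm on sets where $\|T-\mathrm{id}\|_\infty$ is bounded. Solutions are therefore unique. For a fixed kernel, they exist as long as $\operatorname{Var}_{\rho_t}(h)$ stays bounded, because $\lambda\|v_t\|_k^2\le\operatorname{Var}_{\rho_t}(h)$. The same applies to (8), after centring $\psi_t$.

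By uniqueness, $T_t$ commutes with orthogonal maps. With $y=|x|^2/2$, we can thus write $v_t(x)=-\frac12f(y)x$, and
$$\dot y=-yf(y),\qquad S_tv_t=(\beta y-n)f-yf'. \tag{B.1}$$
Define
$$w_1=\sup_{n/4\le y\le4n}\big(n|f'(y)|+n^2|f''(y)|\big).$$

**Lemma 3.** *For every radial kernel,*
$$|f(y)|\le(1+o(1))\,w\sqrt{n/(\mathrm ey)},\qquad w_1\le Cw,$$
*where $o(1)$ depends only on $d$. If $k=k_\gamma$ and $\theta=\gamma d\le1$, then $w_1\le C\theta^{3/2}w$.*

*Proof.* Let $\omega,\omega'$ be independent uniform unit vectors, and let $u=\omega\cdot\omega'$. Consider
$$F(r)=\mathbb E[\omega\cdot v_t(r\omega)]=-\tfrac12rf(r^2/2).$$
For $k_\gamma$, the representers of the functionals $v\mapsto F(r)$ have inner products
$$\mathcal K(r,r')=\mathbb E\big[u\,\mathrm e^{-\gamma(r^2+r'^2-2rr'u)/2}\big].$$
For $j=0,1,2$, differentiating in both arguments gives
$$|(r\partial_r)^jF(r)|^2\le\|v_t\|_k^2\,\mathbb E[u\,\chi_j(u)],\qquad\chi_j(u)=P_j(\gamma r^2,u)\,\mathrm e^{-\gamma r^2(1-u)}.$$
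Here $P_0=1$, and $P_j$ is a fixed polynomial of degree at most $2j$ in its first argument. Uniformly in $\gamma r^2$,
$$|\chi_j'(u)|\le C(1-u)^{-5},\qquad|\chi_0'(u)|\le\frac1{\mathrm e(1-u)}.$$

The variable $u$ has density proportional to $(1-u^2)^{(d-3)/2}$. Thus $\mathbb Eu=0$, and $\mathbb E[u^2(1-|u|)^{-a}]=(1+o(1))/d$ for each fixed $a$. Subtracting $\chi_j(0)$, we obtain
$$\mathbb E[u\chi_j(u)]\le C/d,\qquad\mathbb E[u\chi_0(u)]\le\frac{1+o(1)}{\mathrm ed}.$$
These bounds are uniform in $\gamma$ and pass to mixtures by (5). Since $f=-2F/r$, the first two claims follow.

For the last claim, the kernel associated with $f$ is
$$\frac{4\mathcal K(r,r')}{rr'}=4\gamma\,\mathrm e^{-\gamma(y+y')}\,\mathbb E\big[u^2\Psi(4\gamma^2yy'u^2)\big],\qquad\Psi(s)=\frac{\sinh\sqrt s}{\sqrt s}.$$
The function $\Psi$ is entire. For $y,y'\le4n$, the derivative $\partial_y^j\partial_{y'}^j$ of this kernel is therefore at most $C\gamma^{2j+1}/d$. Hence $n^j|f^{(j)}|\le C\theta^{j+1/2}w$. ∎

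### B.2 Moment estimates

Under $\pi_0$, the variable $y_0=h(x)$ has the Gamma distribution with shape $n$. Choose $\Omega=\{|y_0-n|\le C\sqrt{n\log n}\}$ so that $\pi_0(\Omega^c)\le n^{-100}$.

In Appendices B.2–B.4, $\mathbb E$ denotes expectation under $\pi_0$ conditioned on $\Omega$, and $y=h(T_tx)$. Define
$$\bar y=\mathbb Ey,\qquad U=y-\bar y,\qquad V=\mathbb EU^2,\qquad J=\partial y/\partial y_0>0,$$
$$\delta=\beta\bar y-n,\qquad q=\mathbb E[yf]/\bar y,\qquad p=\beta q.$$
Thus $\delta$ measures the lag and $p$ the relative speed. By (B.1),
$$\frac{\mathrm d}{\mathrm dt}\log\bar y=-q,\qquad\dot\delta=\bar y(1-p). \tag{B.2}$$
Initially, $\delta=O(n^{-20})$, $V=n(1+o(1))$, $\mathbb EU^3=O(n)$ and $\mathbb EU^4=O(n^2)$.

We work on a time interval starting at zero on which
$$n/3\le\bar y\le2n,\qquad\sup_\Omega J\le\min\big(3,\,2\inf_\Omega J\big),\qquad\operatorname{Var}_{\rho_t}(h)\le n^2. \tag{B.3}$$
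These conditions will be verified by continuity arguments. They imply that $y\in[n/4,4n]$ on $\Omega$, and, by comparing two independent copies of $y$, that
$$|U|\le C\sqrt{n\log n},\qquad\tfrac n2(\inf J)^2\le V\le Cn,\qquad\mathbb EU^4\le CV^2.$$

**Tails.** By (B.3), $|v_t|\le n/\sqrt\lambda\le Cn^{5/2}$ everywhere. Cauchy–Schwarz therefore gives
$$\int_{\Omega^c}\big(1+h(T_tx)^2\big)\,\mathrm d\pi_0=O(n^{-40}).$$
Hence $\rho_t(h)=\bar y+O(n^{-30})$ and $\operatorname{Var}_{\rho_t}(h)=V+O(n^{-30})$. In particular, the last condition in (B.3) cannot be the first to fail, and
$$\mathcal V_t=\bar y/n+O(n^{-30}).$$

**Optimality.** Put $m=\mathbb E[S_tv_t]$ and $B=\mathbb E[U\,S_tv_t]$, and let $\mathcal E$ be the minimum in (1). Stationarity under rescaling of $v_t$ gives
$$\kappa w^2+\int(S_tv_t)^2\,\mathrm d\rho_t=\int(h-\rho_t(h))\,S_tv_t\,\mathrm d\rho_t.$$
In particular, $\int(S_tv_t)^2\,\mathrm d\rho_t\le Cn$. By the tail estimate, the right-hand side is then $B+O(n^{-10})$. Since $\mathbb E(S_tv_t)^2\ge m^2+B^2/V$, we obtain
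$$\kappa w^2+m^2\le B(1-B/V)+O(n^{-10}), \tag{B.4}$$
$$\kappa w^2\le\mathcal E=V-B+O(n^{-10}). \tag{B.5}$$
From (B.4),
$$w\le C\sqrt{n/\kappa},\qquad|m|\le C\sqrt n,\qquad B\ge-Cn^{-10}. \tag{B.6}$$

**Expansion around $\bar y$.** We have $\mathbb E[Uf]=O(w_1V/n)$. Therefore $\mathbb Ef$ and $f(\bar y)$ both equal $q+O(w_1/n)$. Insert
$$f=f(\bar y)+f'(\bar y)U+O(w_1U^2/n^2)$$
into $S_tv_t=(\beta U+\delta)f-yf'$. Using $(yf')'=O(w_1/n)$ and $|\delta|\le3n$, we find
$$m=\delta q+O(w_1), \tag{B.7}$$
$$\frac BV=p+f'(\bar y)\Big(\delta+\beta\frac{\mathbb EU^3}V\Big)+O\Big(\frac{w_1}n\Big(1+\frac{|\delta|}{\sqrt n}\Big)\Big). \tag{B.8}$$
Similarly, uniformly on $\Omega$,
$$\partial_t\log J=-(yf)'=-q-\bar yf'(\bar y)+O\big(w_1\sqrt{\log n/n}\big). \tag{B.9}$$

Suppose in addition that $\int_0^tw_1\le1$. Since $\partial_t\partial_{y_0}\log J=-(yf)''J=O(w_1/n)$, we have $\partial_{y_0}J=O(1/n)$. Thus
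$$U=J_*U_0+O(1+U_0^2/n),$$
where $U_0$ is the initial value of $U$, and $J_*\le3$ is the value of $J$ at $y_0=\mathbb Ey_0$. It follows that $\mathbb EU^3=O(n)$. In this case, (B.8) gives
$$B=pV+O\big(w_1(1+|\delta|)\big). \tag{B.10}$$

**A comparison field.** Let $k=k_\gamma$ with $\theta=\gamma d\le1$. The radial field $u$ with profile $f_u(y)=\beta^{-1}\mathrm e^{-\gamma(y-\bar y)}$ satisfies
$$\lambda\|u\|_k^2=\frac{\kappa\,\mathrm e^{2\gamma\bar y}}{\beta^2\theta},\qquad S_tu-U=\frac\delta\beta\mathrm e^{-\gamma U}+U(\mathrm e^{-\gamma U}-1)+\frac{\gamma y}\beta\mathrm e^{-\gamma U}. \tag{B.11}$$
The last two terms have $L^2$-norm $O(\theta)$. Since $|S_tu|\le C(y+n)$ everywhere, the tails are negligible. Hence
$$\mathcal E\le\Big((1+o(1))\frac{|\delta|}\beta+C\theta\Big)^2+\frac{\kappa\,\mathrm e^{2\gamma\bar y}}{\beta^2\theta}+O(n^{-10}). \tag{B.12}$$

### B.3 Proof of Theorem 2, parts 1 and 2

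Here $\kappa/\log^2n\to\infty$. By Lemma 3 and (B.6), the error term in (B.9) is $O(\sqrt{\log n/\kappa})=o(1)$. Therefore $\sup J/\inf J=1+o(1)$ as long as (B.3) holds.

Let $M$ be a large absolute constant, chosen in Step 2. Let $\tau$ be the first time at which $\delta=M\sqrt n$.

*Step 1: the lag blows up.* We argue before time $\tau$, as long as $\delta\ge-1$ and $\int_0^tw\le c_0$. By Lemma 3, a small absolute $c_0$ ensures that (B.3) holds strictly, that $V\ge n/4$, and that (B.10) applies.

By (B.6), the error in (B.10) is $o(n)$. By (B.4), $B/V$ is bounded, and hence so is $p$. Substituting (B.10) into (B.4) gives
$$Vp(1-p)\ge\kappa w^2+m^2-Cw(1+|\delta|)-Cn^{-10}.$$
Put $\varsigma=\kappa^{-1/2}$. By (B.7) and Young's inequality,
$$m^2\ge(1-\varsigma)\delta^2q^2-C\varsigma\kappa w^2,\qquad w(1+|\delta|)\le\varsigma\kappa w^2+\varsigma(1+\delta^2).$$
Thus
$$Vp(1-p)\ge(1-C\varsigma)(\kappa w^2+\delta^2q^2)-C\varsigma(1+\delta^2).$$

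Call a time *fast* if $p\ge1/2$, and *slow* otherwise. At fast times, $q\ge1/4$, and $w$ is bounded below by Lemma 3. The last term can then be absorbed, giving
$$Vp(1-p)\ge(1-o(1))(\kappa w^2+\delta^2q^2). \tag{B.13}$$
In particular $p<1$, and (B.2) yields $\dot\delta\ge c\sqrt\kappa\,w\sqrt{1+\delta^2}$ for an absolute $c>0$. At slow times, $\dot\delta\ge n/6$.

The lag is therefore increasing, and the slow times have total length $O(n^{-1/2})$. Using (B.6) at slow times and changing variables to $\delta$ at fast times, we get
$$\int_0^tw\le\frac C{\sqrt\kappa}+\frac C{\sqrt\kappa}\int_{-1}^{M\sqrt n}\frac{\mathrm d\delta}{\sqrt{1+\delta^2}}=O\Big(\frac{\log n}{\sqrt\kappa}\Big)=o(1).$$
This closes the continuity argument up to $\min(\tau,1)$.

On this interval we now know that $J$, $\bar y/n$ and $V/n$ equal $1+o(1)$. So does $\beta=(n+\delta)/\bar y$, which shows that $\tau=o(1)$. Lemma 3 gives $|q|\le(1+o(1))w/\sqrt{\mathrm e}$. At fast times, (B.2) and (B.13) therefore imply
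$$\dot\delta\ge(1-o(1))\,q\,(\mathrm e\kappa+\delta^2).$$
At slow times, $q\le1/2$. Integration gives, for $t\le\tau$,
$$\int_0^tq\le(1+o(1))\frac\pi{2\sqrt{\mathrm e\kappa}}+O(n^{-1/2}). \tag{B.14}$$

*Step 2: the ensemble does not recover.* When $\delta\ge M\sqrt n$, (B.6) and (B.7) give
$$|q|\le C\sqrt n/\delta.$$
For large $M$, it follows that $|p|\le1/2$ and $\dot\delta\ge n/6$. The lag thus stays above $M\sqrt n$, and
$$\int_\tau^t|q|\le\frac C{\sqrt n}\int_{M\sqrt n}^{3n}\frac{\mathrm d\delta}\delta=O\Big(\frac{\log n}{\sqrt n}\Big). \tag{B.15}$$
In particular, $\bar y=n(1+o(1))$.

To retain (B.3), it remains to bound $J$ from above. Whenever $\sup J\ge1$, we have $V\ge n/8$, and hence $B/V\ge-Cn^{-11}$. Also, $\beta|\mathbb EU^3|/V\le C\sqrt n\le\delta/2$ for large $M$. Solving (B.8) for $f'(\bar y)$ gives
$$-\bar yf'(\bar y)\le\frac{Cn^{3/2}}{\delta^2}+\frac C{\sqrt\kappa}.$$
Since $\dot\delta\ge n/6$, the right-hand side has time integral at most $C/M+o(1)$. By (B.9) and (B.15),
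$$\sup J\le\mathrm e^{C/M+o(1)}\le2$$
for large $M$. Thus (B.3) holds up to time one.

Part 1 now follows from (B.2), (B.14) and (B.15), because $2\sqrt{\mathrm e\kappa}=d\sqrt{\mathrm e\lambda}$.

*Step 3: attainment.* Let $\theta=1$. Before time $\tau$, (B.12) gives
$$\mathcal E\le(1+o(1))(\delta^2+\mathrm e\kappa).$$
By (B.5), $w\le\sqrt{\mathcal E/\kappa}$, so the error in (B.10) is $o(\delta^2+\kappa)$. Combining (B.2), (B.5) and (B.10), we obtain
$$\dot\delta\le(1+o(1))(\delta^2+\mathrm e\kappa).$$
In part 2 we have $\kappa=o(n/\log^2n)$. The time needed to reach $M\sqrt n$ therefore satisfies
$$\tau\ge(1-o(1))\frac\pi{2\sqrt{\mathrm e\kappa}}.$$
At that time, $\bar y=(n+M\sqrt n)/(1+\tau)$. By (B.15), the subsequent relative change of $\bar y$ is $O(\log n/\sqrt n)=o(\kappa^{-1/2})$. Together with part 1, this proves part 2. ∎

### B.4 Proof of Theorem 2, part 3, and of Proposition 2

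We treat both statements together. Put $\Lambda=1$ for the theorem and $\Lambda=n$ for the proposition. The stated bandwidths give $\theta=d\sqrt\lambda$ and $\theta=\sqrt{\lambda d}$, respectively. In both cases, $\theta\to0$, $\theta\ge1/d$, and $\kappa$ is comparable to $\theta^2\Lambda$.

For (8), let $\mathcal E$ denote its minimum. Stationarity under rescaling, applied to the centred function $S_tv_t-\rho_t(S_tv_t)$, again gives (B.5). The tail estimates and (B.8)–(B.10) are unchanged. In the comparison (B.11), we may now subtract the constant $\delta/\beta$. This replaces (B.12) by
$$\mathcal E\le C\big(\theta^2\delta^2/n+\theta^2+\kappa/\theta\big)+O(n^{-10}).$$

We argue as long as (B.3) holds, $\inf J\ge1/3$, and $|\delta|\le\sqrt\theta\,\Lambda$. In either case, $\mathcal E\le C\theta\Lambda$. Hence $w\le C\theta^{-1/2}$ by (B.5), and $w_1\le C\theta$ by Lemma 3. Equations (B.5) and (B.10) give
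$$V(1-p)=O(\theta\Lambda).$$
As $V\ge n/18$, equations (B.2) and (B.9) yield
$$\delta=O(\theta\Lambda),\qquad\log J=-\log\beta+O(\theta).$$
These bounds strictly improve all the assumed ones, so they hold up to time one. Consequently,
$$\mathcal V_1=\tfrac12+O(\theta\Lambda/n).$$
This proves Proposition 2 and the variance claim in part 3.

For total variation, let $\Lambda=1$. At time one, $\bar y=n/2+O(\theta)$ and $J=\frac12+O(\theta)$. The map
$$(y_0-n)/\sqrt n\ \longmapsto\ (2y-n)/\sqrt n$$
therefore converges to the identity locally in $C^1$. By the local central limit theorem for the Gamma distribution and Scheffé's lemma, the law of $(2h-n)/\sqrt n$ converges in total variation to $\mathcal N(0,1)$ under both $\rho_1$ and $\pi_1$. Both measures are rotation invariant, so $\|\rho_1-\pi_1\|_{\rm TV}\to0$. ∎

### B.5 Proof of Corollary 1

Part 1 of Theorem 2 applies, since $\lambda d^2=d^{1/10}$. By its proof, $h$ has mean $n(1+o(1))$ and variance $O(n)$ under $\rho_1$. Under $\pi_1$, its mean is $n/2$ and its variance is $n/4$. Chebyshev's inequality gives $\|\rho_1-\pi_1\|_{\rm TV}\to1$.

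For the residual, regard $S_t$ as an operator from $\mathcal H_k^d$ to $L^2(\pi_t)$, and put $g=h-n/\beta$. The ridge formula reads $r_t=\lambda(S_tS_t^*+\lambda)^{-1}g$. Hence, for every $\varphi\in L^2(\pi_t)$,
$$\|r_t\|_{L^2(\pi_t)}\le\|g-S_tS_t^*\varphi\|_{L^2(\pi_t)}+\lambda\|\varphi\|_{L^2(\pi_t)}.$$
Integration by parts and a Gaussian integral give
$$(S_t^*g)(x)=-\int k_\gamma(x,x')\,x'\,\pi_t(\mathrm dx')=-\frac\gamma{\beta+\gamma}\Big(\frac\beta{\beta+\gamma}\Big)^n x\,\mathrm e^{-\gamma'|x|^2/2},$$
where $\gamma'=\beta\gamma/(\beta+\gamma)$.

Choose $\varphi=cg$ so that $S_t^*\varphi$ has radial profile $\beta^{-1}\mathrm e^{-\gamma'g}$. Since $\theta=\gamma d=d^{-1/5}$, this requires $c=O(1/\gamma)$. By (B.1),
$$S_tS_t^*\varphi-g=g\big(\mathrm e^{-\gamma'g}-1\big)+\frac{\gamma'h}\beta\,\mathrm e^{-\gamma'g}.$$
We have $\mathrm e^{-\gamma'g}\le\mathrm e^{\theta}$ and $|\mathrm e^{-\gamma'g}-1|\le C\gamma|g|$. The right-hand side thus has $L^2(\pi_t)$-norm $O(\gamma d)$. Therefore
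$$\|r_t\|_{L^2(\pi_t)}\le C\big(\gamma d+\lambda\sqrt d/\gamma\big)=O(d^{-1/5}),$$
uniformly in $t\in[0,1]$. ∎
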